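# A QUANTITATIVE FILIPPOV THEOREM FOR SEMILINEAR ELLIPTIC SYSTEMS WITH ARBITRARY COMPACT CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone semilinear elliptic Neumann system is controlled by a function with values in an arbitrary compact metric space. The control may enter the equations and the objective functional nonlinearly. The domain is a convex polygon or polyhedron, the terms containing the control are of class $C^2$ in the space and state variables, and for more than one equation the nonlinearity grows at most cubically. It is proved that the state and the cost of every measurable control are reproduced, up to $O(h^2)$ in $L^2\times\mathbb R$, by a piecewise constant control and linear finite elements on a quasi-uniform mesh. No convexity in the control, existence of an optimal control, or second-order condition is needed. The order is sharp, and the statement fails in one space dimension. The planar case rests on a theorem of Shapley–Folkman type: any number of point sources in a square, with vector weights of length at most one, can be signed so that their sum is bounded in $H^{-2}$ independently of their number. Mean square convergence rates for optimal states follow after an arbitrarily small random linear perturbation of the objective.

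**Key words.** optimal control, elliptic system, nonconvex control set, measurable selection, finite element error estimates, vector balancing

**AMS subject classifications.** 49M25, 49J45, 35J61, 65N15, 11K38

## 1. Introduction

The subject of this paper is the finite element approximation of the problem

$$
(\mathrm P)\qquad \inf_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx .
$$

Here $\mathcal U_{ad}$ consists of all measurable functions from $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, into a compact metric space $U$. The state $y_u:\Omega\to\mathbb R^m$ solves

$$
Ay=f(x,y,u)+e\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma=\partial\Omega . \tag{1.1}
$$

The hypotheses are listed in section 2. The main ones are that $\Omega$ is a convex polytope, that $-f$ is monotone in $y$ with at most cubic growth if $m>1$, and that the terms containing $u$ are of class $C^2$ in $(x,y)$. Their dependence on $u$ only has to be continuous.

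Casas and Tröltzsch [7] studied the case where $m=1$, $U$ is an interval, and $L$ does not depend on $u$. Then $f(x,y,U)$ is an interval, and Filippov's selection theorem [10] provides an optimal control. With the same theorem they showed that the optimal states of a discretization by linear elements and piecewise constant controls converge along subsequences. This argument gives no rate. It also relies on a convexity that is generally lost for systems, disconnected control sets, and objectives containing the control.

We prove a quantitative selection theorem that needs no such convexity. Its main consequence is Theorem 5.1: under the hypotheses above and on quasi-uniform meshes, for **every** $u\in\mathcal U_{ad}$ there is a piecewise constant control $u_h$ with values in $U$ such that

$$
\|y_u-y_h(u_h)\|_{L^2(\Omega)}+h\|y_u-y_h(u_h)\|_{H^1(\Omega)}+|J(u)-J_h(u_h)|\le Ch^2 . \tag{1.2}
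$$

Here $y_h$ and $J_h$ are the discrete state and cost, and $C$ does not depend on $u$ or $h$. Thus the whole nonconvex control problem is approximated with the same order as a single linear equation. In comparison with [7], the price is smoothness in $x$ and symmetry of $A$.

Three obstacles have to be overcome.

- Taking cell averages of $u$, as in [7], can give an error of order $h$ even for a linear equation and a convex set $U$ (Example 5.3). We replace averaging by a separation argument.
- Each cell receives only one control value. For $n=1$, this already makes (1.2) false (Example 5.4).
- Dimension two is critical. There, (1.2) says that all choices together cause no more error than a bounded number of cells. The sets $f(x,y_u(x),U)$ may be infinite, and they may rotate and degenerate as $x$ varies. We therefore have to balance arbitrary vectors at arbitrary points, without losing a logarithm. This is Theorem 3.1, whose proof is the core of the paper.

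Error estimates for semilinear elliptic control problems usually concern a minimizer that satisfies a second-order or growth condition; see [1], and [12] for problems affine in the control. Approximations of relaxed problems and of convex-valued elliptic inclusions are treated in [18] and [4]. For finite $U$, the convergence of sum-up rounding is analyzed in [13, 16], and the rates known to us are at most of first order. For bilinear equations with controls of bounded variation, local averaging gives order $2$ in one dimension [14] and order $3/2$ in several dimensions [17]. The use of support functions to obtain second order for irregular controls goes back to Veliov's work on linear ordinary differential inclusions [21].

Theorem 3.1 is a planar counterpart of the theorem of Bárány and Grinberg [3] on signed partial sums. The signs come from the Gram–Schmidt walk of Bansal, Dadush, Garg, and Lovett [2]. Balancing methods, including this walk, have been applied to point evaluations in kernel quadrature [6, 9]. We know of no earlier bound for the critical case that is independent of the number and position of the points. The new ingredient is an estimate for the Gram–Schmidt orthogonalization of point sources ordered from left to right.

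After the preliminaries, we prove the balancing theorem in section 3 and the selection theorem in section 4. Section 5 contains (1.2) and its sharpness. Section 6 gives rates for globally optimal states.

## 2. Assumptions and preliminary results

Spaces of $\mathbb R^m$-valued functions are denoted like their scalar versions, and $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$.

*Assumption 1.* $\Omega$ is a bounded convex polygon ($n=2$) or polyhedron ($n=3$). The operator $A$ is given by
$$(Ay)_k=-\operatorname{div}(a_k\nabla y_k)+a_{0,k}y_k,\qquad k=1,\dots,m.$$
The matrices $a_k(x)$ are symmetric, Lipschitz continuous, and uniformly positive definite. Moreover, $0\le a_{0,k}\in L^\infty(\Omega)$, $a_{0,k}\not\equiv0$, and $e\in L^2(\Omega)$.

*Assumption 2.* $U$ is a nonempty compact metric space. The function $f:\mathbb R^n\times\mathbb R^m\times U\to\mathbb R^m$ satisfies the following.

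- It is continuous, and of class $C^2$ in $(x,y)$. Its first and second derivatives in $(x,y)$ are bounded on bounded sets, uniformly in $u$.
- We have $\xi\cdot\partial_yf(x,y,u)\xi\le0$ for all $x\in\Omega$ and all $y,\xi,u$.
- If $m>1$, then $|f(x,y,u)|\le C(1+|y|^3)$ for $x\in\Omega$.

*Assumption 3.* We have $L(x,y,u)=L_0(x,y)+L_1(x,y,u)$. The real-valued function $L_1$ has the first property in Assumption 2. The function $L_0$ is Carathéodory, $L_0(\cdot,0)\in L^1(\Omega)$, and for every $M$ there is $\psi_M\in L^2(\Omega)$ with
$$|L_0(x,y)-L_0(x,y')|\le\psi_M(x)|y-y'|\qquad\text{if }|y|,|y'|\le M.$$

In particular, $L_0=\frac12|y-y_d|^2$ with $y_d\in L^2(\Omega)$ is allowed.

The bilinear form $a$ of $A$ is coercive on $H^1(\Omega)$, and the Neumann problem for $A$ is $H^2$-regular [11, section 3.2]. Let $B$ be a bounded measurable matrix function with $\xi\cdot B\xi\ge0$. By the Lax–Milgram lemma and this regularity, each $z\in L^2(\Omega)$ determines a function $\varphi$ with

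$$
a(v,\varphi)+(Bv,\varphi)=(v,z)\quad\forall v\in H^1(\Omega),\qquad
\|\varphi\|_{H^2(\Omega)}\le C(1+\|B\|_{L^\infty})\|z\|_{L^2(\Omega)}. \tag{2.1}
$$

Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations of $\bar\Omega$ with largest diameter $h\le1/2$. Let $Y_h$ be the space of continuous piecewise linear functions, and let $\mathcal U_{ad,h}$ consist of the controls that are constant on each element. The discrete state $y_h(u)\in Y_h$ is defined by
$$a(y_h,v_h)=(f(\cdot,y_h,u)+e,v_h)\qquad\forall v_h\in Y_h .$$
It exists and is unique by strong monotonicity. The discrete problem is

$$
(\mathrm P_h)\qquad \min_{u_h\in\mathcal U_{ad,h}}J_h(u_h)=\int_\Omega L(x,y_h(u_h),u_h)\,dx .
$$

It has a solution, since $J_h$ is continuous on the compact set $U^{\mathcal T_h}$.

**Theorem 2.1.** *Under Assumptions 1 and 2, equation (1.1) has a unique solution $y_u\in H^2(\Omega)$ for each $u\in\mathcal U_{ad}$. With $C$ independent of $u$ and $h$,*

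$$
\|y_u\|_{H^2}+\|y_h(u)\|_{L^\infty}\le C,\qquad
\|y_u-y_h(u)\|_{L^2}+h\|y_u-y_h(u)\|_{H^1}\le Ch^2. \tag{2.2}
$$

*Proof.* For $m=1$, existence and a uniform $L^\infty$ bound are classical [20, Theorem 4.7]. For $m>1$, the Browder–Minty theorem gives solutions that are uniformly bounded in $H^1\subset L^6$. In both cases the right-hand side of (1.1) is bounded in $L^2$, so $y=y_u$ is bounded in $H^2$. Uniqueness follows from monotonicity.

Let $I_h$ be the nodal interpolation operator and $z_h=y_h(u)-I_hy$. Monotonicity and the interpolation estimates of [5] give
$$a(z_h,z_h)\le a(y-I_hy,z_h)+(f(\cdot,I_hy,u)-f(\cdot,y,u),z_h)\le Ch\|z_h\|_{H^1}.$$
This proves the $H^1$ estimate. It also gives $\|z_h\|_{L^\infty}\le Ch^{-n/6}\|z_h\|_{L^6}\le C$.

Now put $z=y-y_h(u)$ and $B=-\int_0^1\partial_yf(\cdot,y-tz,u)\,dt$. Then $B$ is uniformly bounded, and $a(z,v_h)+(Bz,v_h)=0$ for $v_h\in Y_h$. With $\varphi$ from (2.1),
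$$\|z\|_{L^2}^2=a(z,\varphi-I_h\varphi)+(Bz,\varphi-I_h\varphi)\le Ch^2\|z\|_{L^2}.\qquad\square$$

From now on, $\mathcal H=H^2(\mathbb R^n)$ carries the norm
$$\|p\|^2=\|p\|_{L^2}^2+\|\nabla p\|_{L^2}^2+\|D^2p\|_{L^2}^2,$$
and $\|\cdot\|_*$ is the dual norm. A function $g$ on $\Omega$ is identified with the functional $p\mapsto\int_\Omega g\cdot p$. For $b\in\mathbb R^m$, the functional $p\mapsto b\cdot p(x)$ is denoted by $b\delta_x$.

**Lemma 2.2.** *Under Assumptions 1 and 2, all $u,v\in\mathcal U_{ad}$ satisfy*
$$\|y_u-y_v\|_{L^2}+\|y_u-y_v\|_{H^1}^2\le C\|f(\cdot,y_u,u)-f(\cdot,y_u,v)\|_* .$$

*Proof.* Put $z=y_u-y_v$ and $g=f(\cdot,y_u,u)-f(\cdot,y_u,v)$. Then $Az+Bz=g$ with $B=-\int_0^1\partial_yf(\cdot,y_v+tz,v)\,dt$. Extending the solution $\varphi$ of (2.1) to $\mathbb R^n$, we obtain
$$\|z\|_{L^2}^2=(g,\varphi)\le C\|g\|_*\|z\|_{L^2}.$$
Finally, $a(z,z)=(Az,z)\le C\|z\|_{L^2}$ by (2.2). $\square$

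## 3. Balancing of point sources

In this section, the positive constants $c,C$ depend only on $m$ unless stated otherwise.

**Theorem 3.1.** *Let $n\in\{2,3\}$, $x_1,\dots,x_N\in[0,1)^n$, and $b_1,\dots,b_N\in\mathbb R^m$ with $|b_i|\le1$. The points need not be distinct. There are signs $\varepsilon_i\in\{-1,1\}$ such that*
$$\Big\|\sum_{i=1}^N\varepsilon_ib_i\delta_{x_i}\Big\|_*\le CN^{1-2/n}.$$
*In particular, the bound is independent of $N$ for $n=2$.*

The proof requires three lemmas. The first is a second moment estimate for the walk introduced in [2].

**Lemma 3.2.** *For any elements $\ell_1,\dots,\ell_N$ of a real Hilbert space, there are signs with*
$$\Big\|\sum_i\varepsilon_i\ell_i\Big\|^2\le\max_{S\subset\{1,\dots,N\}}\ \sum_{i\in S}\operatorname{dist}\big(\ell_i,\operatorname{span}\{\ell_j:j\in S,\ j<i\}\big)^2 .$$

*Proof.* We construct random points $\xi^t\in[-1,1]^N$, starting from $\xi^0=0$. An index $j$ is *alive* at time $t$ if $|\xi_j^t|<1$. The largest alive index $i(t)$ is the *pivot*.

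Among the vectors $w\in\mathbb R^N$ supported on the alive indices with $w_{i(t)}=1$, choose one that minimizes $\|\sum_jw_j\ell_j\|$. Call the minimum $\rho_t$. The set $\{\tau:\xi^t+\tau w\in[-1,1]^N\}$ is a compact interval with $0$ in its interior. Choose one of its endpoints $\tau_t$ at random, with conditional mean zero, and put $\xi^{t+1}=\xi^t+\tau_tw$.

After at most $N$ steps we reach a sign vector $\varepsilon$. By orthogonality of martingale increments,
$$\mathbb E\Big\|\sum_i\varepsilon_i\ell_i\Big\|^2=\mathbb E\sum_t\rho_t^2\tau_t^2=\mathbb E\sum_t\rho_t^2\big[(\xi_{i(t)}^{t+1})^2-(\xi_{i(t)}^t)^2\big].$$

Consider the times $t_0,\dots,t_1$ at which a given index $i$ is the pivot. During these times, $\rho_t$ is nondecreasing and $\gamma_t=1-(\xi_i^t)^2$ lies in $[0,1]$. Summation by parts gives
$$\sum_{t=t_0}^{t_1}\rho_t^2(\gamma_t-\gamma_{t+1})\le\rho_{t_1}^2 .$$
Let $S$ be the set of all pivots. Its elements below $i$ are still alive at time $t_1$. Hence $\rho_{t_1}$ is at most the distance from $\ell_i$ to the span of the corresponding $\ell_j$. Summing over $i\in S$ bounds the expectation, and therefore some realization, as asserted. $\square$

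We apply this lemma to $\ell_i=b_i\delta_{x_i}$, numbered so that **the first coordinates of the points are nondecreasing**. Define
$$V_i=\{p\in\mathcal H:\ell_j(p)=0\text{ for all }j<i\},\qquad d_i=\|\ell_i|_{V_i}\|=\operatorname{dist}(\ell_i,\operatorname{span}\{\ell_j:j<i\}).$$
Every subfamily is again a family of this kind. Thus Theorem 3.1 will follow from

$$
\sum_{i=1}^Nd_i^2\le CN^{2-4/n}. \tag{3.1}
$$

For the next two lemmas let $n=2$. All squares are parallel to the axes, and dyadic squares are half-open. For a square $Q$ with side $r_Q$ and center $c_Q$, put
$$\Pi_Qp(x)=p_Q+(\nabla p)_Q(x-c_Q),\qquad |p|_Q^2=|p_Q|^2+r_Q^2|(\nabla p)_Q|^2,$$
where $p_Q$ and $(\nabla p)_Q$ are means over $Q$. The operator $\Pi_Q$ is a projection onto the $3m$-dimensional space of affine maps, on which $|\cdot|_Q$ is a Euclidean norm. For squares $P\subset Q$ we have

$$
|p|_Q\le C\|p\|_{L^\infty(Q)},\qquad \|p-\Pi_Pp\|_{L^\infty(Q)}\le C\frac{r_Q^2}{r_P}\|p\|. \tag{3.2}
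$$

The first inequality follows from the divergence theorem. For $P=Q$, the second is the Bramble–Hilbert lemma. Its general case follows from $\Pi_Pp-\Pi_Qp=\Pi_P(p-\Pi_Qp)$. As consequences of (3.2),

$$
|p|_P+\|p\|_{L^\infty(Q)}\le C(|p|_Q+r_Q\|p\|),\qquad
|p|_Q\le C\frac{r_Q}{r_P}(|p|_P+r_Q\|p\|). \tag{3.3}
$$

Let $s_1(Q,i)\ge\dots\ge s_{3m}(Q,i)$ be the singular values of $\Pi_Q|_{V_i}$ for the norms $\|\cdot\|$ and $|\cdot|_Q$. Thus $s_j(Q,i)\ge\sigma$ if and only if $|p|_Q\ge\sigma\|p\|$ on some $j$-dimensional subspace of $V_i$. These numbers are nonincreasing in $i$ and bounded by $C$.

Let $\Theta>1$, let $Q$ be a dyadic square containing $x_i$, and let $\lambda\in\{1,2,4,\dots\}$. We say that $i$ causes a *$\Theta$-drop at $(Q,\lambda)$* if, for some $j$,

$$
s_j(Q,i+1)\le\lambda r_Q\qquad\text{and}\qquad s_j(Q,i)\ge\Theta\lambda r_Q . \tag{3.4}
$$

We first charge each $d_i$ to a drop, and then show that drops are rare.

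**Lemma 3.3.** *Let $n=2$ and $\Theta>1$. Every index $i$ with $d_i>0$ causes a $\Theta$-drop at some $(Q,\lambda)$ for which $d_i\le C_\Theta\lambda^{-2}r_Q$. The constant $C_\Theta$ depends only on $m$ and $\Theta$.*

*Proof.* Let $p_i\in V_i$ be the unit vector orthogonal to $V_{i+1}$ with $\ell_i(p_i)=d_i$. For dyadic $Q\ni x_i$ and $\sigma>0$, define
$$\kappa(Q,\sigma)^2=\min_{p\in p_i+V_{i+1}}\big(\|p\|^2+\sigma^{-2}|p|_Q^2\big),\qquad \kappa(Q,\infty)=1.$$
Put $T=\Pi_Q|_{V_{i+1}}$ and $\pi=\Pi_Qp_i$. The minimum equals $1+\langle\pi,(TT^*+\sigma^2)^{-1}\pi\rangle$. Passing from $V_{i+1}$ to $V_i$ adds $\pi\otimes\pi$ to $TT^*$. The determinant formula for a rank-one update therefore gives
$$\kappa(Q,\sigma)^2=\prod_{j=1}^{3m}\frac{s_j(Q,i)^2+\sigma^2}{s_j(Q,i+1)^2+\sigma^2}.$$
Let $I_j=[s_j(Q,i+1),s_j(Q,i)]$. Comparing $s^2+\sigma^2$ with $\max\{s,\sigma\}^2$, we obtain
$$\Big|\log\frac{\kappa(Q,\sigma)}{\kappa(Q,\sigma')}-\sum_{j=1}^{3m}\int_{I_j\cap[\sigma,\sigma']}\frac{dt}{t}\Big|\le C\qquad(0<\sigma\le\sigma'\le\infty).$$
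This has two consequences.

(a) A $\Theta$-drop at $(Q,\lambda)$ implies $\kappa(Q,\lambda r_Q)\ge c\,\Theta\,\kappa(Q,\Theta\lambda r_Q)$.

(b) There is $K(\Theta)$ with the following property. If $1\le M\le\infty$ and $\kappa(Q,r_Q)\ge K(\Theta)\kappa(Q,Mr_Q)$, then $i$ causes a $\Theta$-drop at $(Q,\lambda)$ for some $\lambda\le M$. Indeed, if $K(\Theta)$ is large, the endpoints of some interval $I_j\cap[r_Q,Mr_Q]$ have ratio at least $2\Theta$.

Next we move a drop to a larger square. Suppose that $i$ causes a $\Theta^*$-drop at $(P,\lambda)$, and let $Q\supset P$ be the dyadic square with $r_Q=\lambda r_P$. By (3.3) and (a),
$$\kappa(Q,r_Q)\ge c\,\kappa(P,r_Q)\ge c\,\Theta^*\kappa(P,\Theta^*r_Q)\ge c\,\Theta^*\kappa(Q,\lambda\Theta^*r_Q),$$
with constants independent of $\Theta^*$. Choose $\Theta^*=\Theta^*(\Theta)>1$ so that $c\,\Theta^*\ge K(\Theta)$. Then (b) gives a $\Theta$-drop at $(Q,\lambda')$ with $\lambda'\le\Theta^*\lambda$.

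Finally, put $\Theta_2=\Theta^*(\Theta)$ and $\Theta_1=\Theta^*(\Theta_2)$. Every $p\in p_i+V_{i+1}$ has $|p(x_i)|\ge d_i$, so (3.3) yields $d_i\le Cr_Q\kappa(Q,r_Q)$. Take the largest dyadic square $Q_1\ni x_i$ with $CK(\Theta_1)r_{Q_1}\le d_i$. Then $d_i\le C_\Theta r_{Q_1}$, and (b) with $M=\infty$ gives a $\Theta_1$-drop at some $(Q_1,\lambda_1)$.

Enlarging twice, we find a $\Theta_2$-drop at $(Q_2,\lambda_2)$ and a $\Theta$-drop at $(Q_3,\lambda_3)$, where
$$r_{Q_3}=\lambda_1\lambda_2r_{Q_1},\qquad\lambda_2\le\Theta_1\lambda_1,\qquad\lambda_3\le\Theta_2\lambda_2 .$$
Hence $\lambda_3^2d_i\le C_\Theta r_{Q_3}$. $\square$

**Lemma 3.4.** *Let $n=2$. There is $\Theta_0>1$, depending only on $m$, with the following property. If $\mathcal D_\lambda$ is the set of squares $Q$ for which some index causes a $\Theta_0$-drop at $(Q,\lambda)$, then*
$$\sum_{Q\in\mathcal D_\lambda}r_Q^2\le C\lambda^2 .$$

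*Proof.* The singular values are bounded. For large $\Theta_0$, every $Q\in\mathcal D_\lambda$ therefore has $r_Q\le1$ and lies in $[0,1)^2$. We proceed in four steps.

*Step 1: a monotone rank.* For a dyadic square $P$, let $t(P)$ be the first coordinate of its right side plus $r_P$. Put
$$W(P)=\{p\in\mathcal H:\ell_j(p)=0\text{ whenever the first coordinate of }x_j\text{ is less than }t(P)\}.$$
Call $q\in\mathcal H$ *flat on $P$* if
$$\sup_{x,x'\in P}|q(x)-q(x')|+r_P\|q\|\le\inf_P|q| .$$
Let $k(P)$ be the largest dimension of a subspace of $W(P)$ consisting of functions that are flat on $P$. A flat function that vanishes at a point of $P$ is zero, so $0\le k(P)\le m$. If $P'\subset P$, then $W(P')\supset W(P)$ and flatness is inherited. Hence $k(P')\ge k(P)$.

Let $\nu,\nu_0\ge4$ be integers to be fixed later. For a dyadic square $Q\subset[0,1)^2$ of side $r$, put $Q'=Q-(2r,0)$. Let $R\supset Q'$ be the dyadic square of side $2^\nu r$. Call $Q$ *regular* if $r_R\le1$ and $k(P)=k(R)$ for all dyadic $P\subset Q'$ of side $2^{-\nu_0}r$.

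Write $k_j(x)$ for the rank of the dyadic square of side $2^{-j}$ containing $x$. If $Q$ is not regular and has side $2^{-j}$ with $j\ge\nu$, then
$$r_Q^2\le4^{\nu_0}\int_{Q'}(k_{j+\nu_0}-k_{j-\nu})\,dx .$$
The squares $Q'$ of one size are disjoint and lie in $[-2,1)\times[0,1)$. By telescoping, the sum of the integrands over $j$ is at most $m(\nu+\nu_0)$. The squares with $j<\nu$ have total area $\nu$. Consequently,

$$
\sum_{Q\text{ not regular}}r_Q^2\le\nu+3m\,4^{\nu_0}(\nu+\nu_0). \tag{3.5}
$$

Now let $Q$ be regular, $x_i\in Q$, and $k=k(R)$. The number $t(R)$ is at least the first coordinate of the right side of $Q$. For dyadic $P\subset Q'$, the number $t(P)$ is at most that of its left side. The ordering of the points thus gives

$$
W(R)\subset V_{i+1}\subset V_i\subset W(P). \tag{3.6}
$$

Choose a $k$-dimensional space $E\subset W(R)$ of functions that are flat on $R$, and fix $x_0\in Q'$. The space $Z=\{q(x_0):q\in E\}$ has dimension $k$.

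For $q\in E$, put $\tilde q(x)=q(x_0+r_Rx)$. By flatness, $\|D^2\tilde q\|_{L^2}\le|q(x_0)|$, and $|\tilde q|\le2|q(x_0)|$ on a unit square containing the origin. Let $D$ be the disc of radius $2$ about the origin. Poincaré's inequality and the embedding $H^2(D)\subset C^{0,1/2}(\bar D)$ give

$$
\|\tilde q\|_{H^2(D)}\le C|q(x_0)|,\qquad
\sup_{Q\cup Q'}|q-q(x_0)|+r\|q\|\le C2^{-\nu/2}|q(x_0)| . \tag{3.7}
$$

Here we used that $|x-x_0|\le4r$ on $Q\cup Q'$.

*Step 2: the first $3k$ singular values are large.* Suppose $k\ge1$ and put $\delta=2^{-\nu}$. Fix a smooth function $\eta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then
$$\chi(x)=\eta\big(\log|x|/\log(4\delta)\big)$$
equals $1$ for $|x|\le4\delta$ and $0$ for $|x|\ge1$. It satisfies $|D^j\chi(x)|\le C\nu^{-1}|x|^{-j}$ for $j=1,2$.

Let $\omega$ be a scalar affine function with $|\omega(0)|+\delta|\nabla\omega|\le1$. Then $D^2(\chi\omega)$ is supported in $4\delta\le|x|\le1$ and is bounded there by $C/(\nu\delta|x|)$. Integration and Poincaré's inequality give

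$$
\|\chi\omega\|_{H^2}\le C\delta^{-1}\nu^{-1/2}. \tag{3.8}
$$

Choose $q_1,\dots,q_k\in E$ with orthonormal values at $x_0$. To each $Z$-valued affine map $\pi=\sum_\alpha\pi_\alpha q_\alpha(x_0)$, associate
$$p(x)=\chi\Big(\frac{x-x_0}{r_R}\Big)\sum_{\alpha=1}^k\pi_\alpha(x)q_\alpha(x).$$
The conditions defining $W(R)$ are pointwise, so they are preserved under multiplication by smooth scalar functions. Hence $p\in W(R)\subset V_{i+1}$.

Since $H^2(D)$ is an algebra and $r_R\le1$, estimates (3.7) and (3.8) give, after scaling back,
$$\|p\|\le\frac{C|\pi|_Q}{r_R\,\delta\sqrt\nu}=\frac{C|\pi|_Q}{r\sqrt\nu}.$$
By (3.2) and (3.7), we also have $|p-\pi|_Q\le C2^{-\nu/2}|\pi|_Q$. Thus $|p|_Q\ge|\pi|_Q/2$ once $\nu$ exceeds a constant. The functions $p$ then form a space of dimension $3k$, and

$$
s_{3k}(Q,i+1)\ge c\sqrt\nu\,r . \tag{3.9}
$$

*Step 3: the other singular values are small.* Suppose $k<m$. We show that

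$$
s_{3k+1}(Q,i)<\Theta_0r, \tag{3.10}
$$

provided that $\Theta_0$, $\nu_0$, and $\nu$ exceed constants depending only on $m$.

Otherwise, $|p|_Q\ge\Theta_0r\|p\|$ on a subspace of $V_i$ of dimension $3k+1$. Requiring that $\pi=\Pi_Qp$ take values in $Z^\perp$ imposes $3k$ linear conditions. So there is such a function $p$ with $|\pi|_Q=1$ and $r\|p\|\le1/\Theta_0$.

By equivalence of norms on affine maps, some $x^*\in Q'$ has $|\pi(x^*)|\ge c$. Let $P\subset Q'$ be the dyadic square of side $2^{-\nu_0}r$ containing $x^*$. For $q\in E$ and $\tau\in\mathbb R$, put
$$w=q+\tau p,\qquad w_0=q(x_0)+\tau\pi(x^*).$$
The two terms of $w_0$ are orthogonal, so $|w_0|\ge c(|q(x_0)|+|\tau|)$. Applying (3.2) to a square of side $3r$ containing $Q\cup Q'$ shows that $|p-\pi|\le C/\Theta_0$ on $Q'$. Together with (3.7) and $|\nabla\pi|\le1/r$, this yields
$$\sup_P|w-w_0|+r_P\|w\|\le C\big(2^{-\nu/2}+2^{-\nu_0}+\Theta_0^{-1}\big)|w_0|\le\tfrac13|w_0| .$$
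Hence $w$ is flat on $P$. Moreover, $w=0$ forces $w_0=0$, and thus $q=0$ and $\tau=0$. So $E+\mathbb Rp$ has dimension $k+1$, and it lies in $W(P)$ by (3.6). This contradicts $k(P)=k$.

*Step 4: conclusion.* Fix $\Theta_0$ and $\nu_0$ as required above. Choose $\nu\le C\lambda^2$ large enough for Steps 2 and 3 and for the right-hand side of (3.9) to exceed $\lambda r$. In a regular square, (3.9) then excludes (3.4) for $j\le3k$, and (3.10) excludes it for $j>3k$. Thus no square of $\mathcal D_\lambda$ is regular, and (3.5) proves the lemma. $\square$

*Proof of Theorem 3.1.* We verify (3.1).

*The case $n=2$.* Fix $Q$, $\lambda$, and $j$. Since $s_j(Q,i)$ is nonincreasing in $i$, at most one index $i$ satisfies (3.4). Lemmas 3.3 and 3.4, with $\Theta=\Theta_0$, therefore give
$$\sum_id_i^2\le C\sum_{\lambda=1,2,4,\dots}\lambda^{-4}\sum_{Q\in\mathcal D_\lambda}r_Q^2\le C\sum_{\lambda=1,2,4,\dots}\lambda^{-2}\le C.$$

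*The case $n=3$.* Take the $k$ indices with the largest $d_i$. Let $G$ be the Gram matrix of the corresponding $\ell_i$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. The product of these $k$ numbers $d_i^2$ is at most $\det G$.

Divide the unit cube into $q^3$ equal cubes. The point sources at their centers span a space of dimension $mq^3$. Since $\mathcal H\subset C^{0,1/2}$, each $\ell_i$ lies within $Cq^{-1/2}$ of this space. Hence
$$\sum_{j>mq^3}\mu_j\le Ck/q\qquad(q=1,2,\dots).$$
Together with $\mu_1\le Ck$, this implies $\mu_j\le Ckj^{-4/3}$. Consequently,
$$\det G\le(Ck)^k(k!)^{-4/3}\le(Ck^{-1/3})^k.$$
The $k$th largest of the numbers $d_i^2$ is thus at most $Ck^{-1/3}$. Summation over $k$ gives (3.1). $\square$

The next result extends the Shapley–Folkman theorem [19] to point sources. We derive it by the halving argument of [15]; see also [2, Theorem 1.6].

**Corollary 3.5.** *Let $n\in\{2,3\}$, and let $x_1,\dots,x_N$ lie in a bounded set $X\subset\mathbb R^n$. Let $F_1,\dots,F_N$ be subsets of the closed unit ball of $\mathbb R^m$, and let $c_i\in\operatorname{co}F_i$. There are $b_i\in F_i$ with*
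$$\Big\|\sum_i(b_i-c_i)\delta_{x_i}\Big\|_*\le C(m,X)N^{1-2/n}.$$

*Proof.* By translation and dilation, Theorem 3.1 holds for points of $X$. At the cost of an error at most $1$ in $\|\cdot\|_*$, we may assume that each $c_i$ is the mean of a list of $2^k$ elements of $F_i$, with a common $k$.

Divide every list into pairs $(b,b')$, and apply Theorem 3.1 to the $2^{k-1}N$ functionals $\frac12(b-b')\delta_{x_i}$. Keep $b$ if its pair has sign $+1$, and keep $b'$ otherwise. Replacing the old means by those of the shortened lists changes $\sum_ic_i\delta_{x_i}$ by at most
$$C2^{1-k}(2^{k-1}N)^{1-2/n}=C2^{-2(k-1)/n}N^{1-2/n}.$$
Repeat until every list has one element, and sum the geometric series. $\square$

## 4. A selection theorem for piecewise constant controls

**Theorem 4.1.** *Let $n\in\{2,3\}$, let $\Omega$ be a domain contained in a closed ball $X\subset\mathbb R^n$, and let $U$ be a compact metric space. Let $g:\mathbb R^n\times U\to\mathbb R^m$ be continuous. Assume that each $g(\cdot,v)$ belongs to $\mathcal H$, vanishes outside $X$, and satisfies*
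$$|D_x^jg(x,v)|\le G_j(x)\quad\text{a.e.},\qquad j=0,1,2,$$
*where the $G_j$ are independent of $v$ and $\|G_0\|_{L^\infty}+\|G_1\|_{L^4}+\|G_2\|_{L^2}\le M$.*

*Let $\Omega$ be partitioned into finitely many measurable cells of diameter at most $h\le1$. For every measurable $u:\Omega\to U$ there is $u_h:\Omega\to U$, constant on each cell, such that*
$$\|g(\cdot,u)-g(\cdot,u_h)\|_*\le C(m,X)\,Mh^2 .$$

*Proof.* Cover $\mathbb R^n$ by a grid of cubes $K$ of side $h$, and assign each cell to one cube that it meets. The union $T_K$ of the cells assigned to $K$ lies in the concentric closed cube $K^*$ of side $3h$. We ignore null sets. There remain $N\le Ch^{-n}$ sets $T_K$, with barycenters $x_K\in K^*\cap X$.

Let $p\in\mathcal H$ with $\|p\|\le1$. Put $\phi_v=p\cdot g(\cdot,v)$ and $\phi=\max_{v\in U}\phi_v$. Then
$$|D^2\phi_v|\le G:=C\mathbf 1_X\big(|p|G_2+|\nabla p|G_1+|D^2p|G_0\big),\qquad \|G\|_{L^1}+\|G\|_{L^2}\le CM.$$
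The barycenter rule is exact for affine functions. By the Bramble–Hilbert lemma on $K^*$, every choice of values $v_K\in U$ satisfies

$$
\sum_K\Big|\int_{T_K}\phi_{v_K}\,dx-|T_K|\phi_{v_K}(x_K)\Big|\le Ch^{2+n/2}\sum_K\|G\|_{L^2(K^*)}\le CMh^2 . \tag{4.1}
$$

*Step 1: interchanging maximum and integral.* We claim that

$$
\int_\Omega\phi\,dx-\sum_K\max_{v\in U}\int_{T_K}\phi_v\,dx\le CMh^2 . \tag{4.2}
$$

It suffices to prove this for finite $U$. The general case then follows by monotone convergence along increasing finite subsets with dense union.

Choose a measurable maximizer $v(x)$ of $\phi_v(x)$ on $\mathbb R^n$, and put
$$\beta(x,x')=\phi(x)-\phi_{v(x')}(x)\ge0 .$$
For every $x'\in K^*$, the contribution of $T_K$ to (4.2) is at most $\int_{K^*}\beta(x,x')\,dx$. Average over $x'\in K^*$ and sum over $K$. Since the cubes $K^*$ have bounded overlap, the left-hand side of (4.2) is at most
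$$Ch^{-n}\int_{|z|\le3\sqrt n\,h}\int_{\mathbb R^n}\big[\beta(x+z,x)+\beta(x-z,x)\big]\,dx\,dz .$$
The integral of $\phi$ is invariant under translations. Hence the inner integral equals
$$\int_{\mathbb R^n}\big[2\phi_{v(x)}(x)-\phi_{v(x)}(x+z)-\phi_{v(x)}(x-z)\big]\,dx .$$
By Taylor's formula for each of the finitely many functions $\phi_v$, this is at most
$$|z|^2\int_{\mathbb R^n}\int_{-1}^1(1-|t|)\,G(x+tz)\,dt\,dx=|z|^2\|G\|_{L^1}.$$
This proves (4.2).

*Step 2: separation.* The set
$$\mathcal C=\Big\{\sum_K|T_K|c_K\delta_{x_K}:c_K\in\operatorname{co}g(x_K,U)\Big\}\subset\mathcal H^*$$
is convex and compact. By (4.1) and (4.2), every $p$ with $\|p\|\le1$ satisfies
$$\int_\Omega p\cdot g(x,u(x))\,dx\le\sum_K|T_K|\phi(x_K)+CMh^2=\max_{\ell\in\mathcal C}\ell(p)+CMh^2 .$$
By the separation theorem, some $\sum_K|T_K|c_K\delta_{x_K}\in\mathcal C$ lies within $CMh^2$ of $g(\cdot,u)$.

*Step 3: selection.* The sets $|T_K|g(x_K,U)$ lie in the ball of radius $M(3h)^n$. Corollary 3.5 provides $v_K\in U$ with
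$$\Big\|\sum_K|T_K|\big(g(x_K,v_K)-c_K\big)\delta_{x_K}\Big\|_*\le CMh^nN^{1-2/n}\le CMh^2 .$$
Set $u_h=v_K$ on $T_K$. By (4.1), the functional $g(\cdot,u_h)$ lies within $CMh^2$ of $\sum_K|T_K|g(x_K,v_K)\delta_{x_K}$. The triangle inequality completes the proof. $\square$

## 5. Error estimates for the numerical approximation

Consider the sets of reachable states and costs in $L^2(\Omega)\times\mathbb R$,
$$\mathcal R=\{(y_u,J(u)):u\in\mathcal U_{ad}\},\qquad\mathcal R_h=\{(y_h(u_h),J_h(u_h)):u_h\in\mathcal U_{ad,h}\}.$$

**Theorem 5.1.** *Let Assumptions 1–3 hold, and let $\{\mathcal T_h\}$ be quasi-uniform. For every $u\in\mathcal U_{ad}$ there is $u_h\in\mathcal U_{ad,h}$ satisfying (1.2), with $C$ independent of $u$ and $h$. Moreover,*

$$
d_H(\mathcal R,\mathcal R_h)\le Ch^2,\qquad|\inf(\mathrm P)-\min(\mathrm P_h)|\le Ch^2, \tag{5.1}
$$

*where $d_H$ is the Hausdorff distance.*

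*Proof.* Extend $y_u$ to $\tilde y\in\mathcal H$ with $\|\tilde y\|\le C$. Fix a smooth function $\zeta$ that equals $1$ on $\Omega$ and is supported in a closed ball $X$. Define
$$g(x,v)=\zeta(x)\big(f(x,\tilde y(x),v),\,L_1(x,\tilde y(x),v)\big)\in\mathbb R^{m+1}.$$
By the chain rule, Theorem 4.1 applies with
$$G_0=C,\qquad G_1=C\mathbf 1_X(1+|\nabla\tilde y|),\qquad G_2=C\mathbf 1_X(1+|\nabla\tilde y|^2+|D^2\tilde y|).$$
Since $H^2\subset W^{1,4}$, the resulting number $M$ is independent of $u$.

Let $u_h$ be the control given by that theorem. Considering the first $m$ components, and testing the last one with $\zeta$, we find
$$\|f(\cdot,y_u,u)-f(\cdot,y_u,u_h)\|_*+\Big|\int_\Omega[L_1(x,y_u,u)-L_1(x,y_u,u_h)]\,dx\Big|\le Ch^2 .$$
Lemma 2.2 and (2.2) now give the two state estimates in (1.2). All states involved are uniformly bounded, so Assumption 3 yields
$$|J(u)-J_h(u_h)|\le Ch^2+C\|y_u-y_h(u_h)\|_{L^2}\le Ch^2 .$$

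Conversely, $\mathcal U_{ad,h}\subset\mathcal U_{ad}$. By (2.2), each point of $\mathcal R_h$ is therefore within $Ch^2$ of $\mathcal R$. Both assertions in (5.1) follow. $\square$

In the following examples, $m=1$, $A=-\Delta+1$, and $e=0$.

*Example 5.2 (the order is sharp on every quasi-uniform family).* Let $f=u$ and $U=[-1,1]$. Fix a smooth radial function $\psi\ne0$ with mean zero and compact support in the open unit ball. Each element $T$ contains a ball with center $z_T$ and radius $ch$. Put
$$p(x)=\sum_T\psi\big((x-z_T)/(ch)\big),\qquad u=\operatorname{sign}p .$$
Then $\|p\|_{L^1}\ge c$ and $\|Ap\|_{L^2}\le Ch^{-2}$. We have $(Ap,y)=0$ whenever $y\in Y_h$, and also whenever $y=y_{u_h}$ with $u_h\in\mathcal U_{ad,h}$. For all such $y$,
$$c\le(p,u)=(Ap,y_u-y)\le Ch^{-2}\|y_u-y\|_{L^2}.$$
Thus $d_H(\mathcal R,\mathcal R_h)\ge ch^2$, and solving the state equation exactly would not improve the order.

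For $L=h^2p(x)u$, the bounds in Assumption 3 hold uniformly in $h$, while $\min(\mathrm P_h)=0$ and $\inf(\mathrm P)\le-ch^2$. So the estimate for the values is also sharp over bounded classes of data.

*Example 5.3 (averaging loses one order).* Let $f=x_1u$ and $U=[-1,1]$. On each element $T$, put $u=\operatorname{sign}(x_1-\bar x_T)$, where $\bar x_T$ is the mean of $x_1$ over $T$. If $u_h$ is the elementwise mean of $u$, then
$$\int_\Omega(y_u-y_h(u_h))\,dx=\int_\Omega x_1(u-u_h)\,dx=\sum_T\int_T|x_1-\bar x_T|\,dx\ge ch .$$

*Example 5.4 (failure in one dimension).* Take a uniform mesh on $\Omega=(0,1)$, with $f=u$, $U=\{0,1\}$, and $u=\mathbf 1_{(0,h/2)}$. Then $\int_\Omega y_u=h/2$, whereas $\int_\Omega y_h(u_h)=\int_\Omega u_h$ is an integer multiple of $h$. Hence $\|y_u-y_h(u_h)\|_{L^2}\ge h/2$ for every $u_h\in\mathcal U_{ad,h}$.

## 6. Convergence rates for optimal states

Problem (P) may have no solution, but the closure $\overline{\mathcal R}$ is compact by (2.2). We call $\bar y$ a *generalized optimal state* if $(\bar y,\inf(\mathrm P))\in\overline{\mathcal R}$. These are the limits of states along minimizing sequences. In the setting of [7], the proof of [7, Theorem 3.3] shows that they are states of optimal controls.

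Let $\bar u_h$ be a global solution of $(\mathrm P_h)$, with discrete state $\bar y_h$. By (2.2) and (5.1),
$$J(\bar u_h)\le\inf(\mathrm P)+Ch^2.$$
If $J(u)\ge\inf(\mathrm P)+\delta\|y_u-\bar y\|_{L^2}^2$ holds on $\mathcal U_{ad}$ for some $\delta>0$, it follows that $\|\bar y_h-\bar y\|_{L^2}=O(h)$. We now obtain rates without a growth condition, at the price of a small random perturbation.

Let $(e_k)$ be an $L^2$-orthonormal basis of Neumann eigenfunctions of $A$, ordered by increasing eigenvalue. The $k$th eigenvalue is at least $ck^{2/n}$. For $0<\varepsilon\le1$, put
$$w=\varepsilon\sum_{k\ge1}\sigma_kt_ke_k,\qquad\sigma_k=\frac1{\sqrt k\,\log(k+1)},$$
where the $t_k$ are independent with density $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Every realization satisfies $\|w\|_{L^2}\le C\varepsilon$. For a tracking functional, subtracting $(w,y)$ amounts to replacing $y_d$ by $y_d+w$.

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, replace $L$ by $L-w(x)\cdot y$ in $(\mathrm P)$ and $(\mathrm P_h)$. For each $h$, the generalized optimal state $\bar y$ and the globally optimal discrete state $\bar y_h$ are almost surely unique, and*
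$$\mathbb E\|\bar y_h-\bar y\|_{L^2}^2\le\frac C\varepsilon\begin{cases}h^2|\log h|^{3/2}&\text{if }n=2,\\ h^{8/5}|\log h|&\text{if }n=3.\end{cases}$$
*The constant is independent of $h$ and $\varepsilon$.*

*Proof.* Let $W$ and $W_h$ be the maxima of $(w,y)-j$ over $(y,j)\in\overline{\mathcal R}$ and over $(y,j)\in\mathcal R_h$, where both sets refer to the unperturbed problem. By (5.1), $|W-W_h|\le Ch^2$.

As functions of one variable $t_k$, both $W$ and $W_h$ are convex and Lipschitz continuous. Denote their derivatives in this variable by a prime. Wherever $W'$ exists, every maximizer satisfies $W'=\varepsilon\sigma_k(y,e_k)$, and the same holds for $W_h$. Fubini's theorem gives almost sure uniqueness, and these formulas show that the states are measurable.

We use an interpolation inequality for convex functions of the kind found in [8]. The measures $dW'$ and $dW_h'$ are nonnegative, $\rho(\pm1)=0$, and $\rho'^2\le\pi^2\rho$. Integration by parts over $[-1,1]$ therefore gives
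$$
\begin{aligned}
\int(W'-W_h')^2\rho\,dt_k
&\le Ch^2\Big(\int\rho\,d(W'+W_h')+\int|W'-W_h'||\rho'|\,dt_k\Big)\\
&\le Ch^2\int(|W'|+|W_h'|)|\rho'|\,dt_k
\le Ch^2\Big(\int(W'^2+W_h'^2)\rho\,dt_k\Big)^{1/2}.
\end{aligned}
$$
Put $\beta_k^2=\mathbb E[(\bar y,e_k)^2+(\bar y_h,e_k)^2]$. Taking the expectation over the other variables, we obtain
$$\mathbb E(\bar y-\bar y_h,e_k)^2\le\frac{Ch^2\beta_k}{\varepsilon\sigma_k}.$$

Every state satisfies $\sum_kk^{4/n}(y_u,e_k)^2\le C\|Ay_u\|_{L^2}^2\le C$, and this bound passes to $\bar y$. By (2.2), $\bar y_h$ lies within $Ch^2$ of a state. For integers $1\le K\le h^{-n}$, it follows that
$$\sum_{k\le K}k^{4/n}\beta_k^2\le C,\qquad\sum_{k>K}\beta_k^2\le CK^{-4/n}.$$
The Cauchy–Schwarz inequality yields
$$\mathbb E\|\bar y-\bar y_h\|_{L^2}^2\le\frac{Ch^2}\varepsilon\Big(\sum_{k\le K}k^{1-4/n}\log^2(k+1)\Big)^{1/2}+CK^{-4/n}.$$
Choose $K=\lfloor h^{-1}\rfloor$ for $n=2$ and $K=\lfloor h^{-6/5}\rfloor$ for $n=3$. $\square$

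We do not claim that the rates in Theorem 6.1 are sharp.
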